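\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\biboptions{sort&compress}
\numberwithin{equation}{section}
\journal{}

\begin{document}

\begin{frontmatter}

\title{A short proof of the spectral decomposition of
$(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomials with nonsingular leading coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhao, Yuan and Liu showed that a real or complex $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomial with nonsingular leading coefficient is described by a standard pair $(X,J)$ and a parameter matrix $\Gamma$. We give a short, self-contained proof. The recursion for the coefficients says that two signed block Hankel matrices are inverse to each other. The symmetry of the first is the structure of the polynomial, and the symmetry of the second is the structure of $\Gamma$. Both directions of the theorem follow, for all degrees and all eight structures at once. The same identity gives the equivalent expressions of the coefficients. A singular leading coefficient is handled by reversal when the constant coefficient is nonsingular.
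\end{abstract}

\begin{keyword}
Structured matrix polynomial \sep spectral decomposition \sep standard pair \sep block Hankel matrix
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\mathbb{K}$ be $\mathbb{R}$ or $\mathbb{C}$, and let $\star\in\{T,H\}$ stand for the transpose or the conjugate transpose. Fix $\epsilon_1,\epsilon_2\in\{1,-1\}$ and put $\epsilon:=\epsilon_1\epsilon_2$. A matrix polynomial
\begin{equation}\label{eq:P}
P(\lambda)=\sum_{j=0}^k\lambda^jA_j,\qquad A_j\in\mathbb{K}^{n\times n},\quad k\geq 2,
\end{equation}
is called \emph{$(\star,\epsilon_1,\epsilon_2)$-structured}, or simply \emph{structured}, if
\begin{equation}\label{eq:structure}
A_j^{\star}=\epsilon_1\epsilon^jA_j,\qquad j=0,1,\ldots,k.
\end{equation}
Thus the even coefficients carry the sign $\epsilon_1$ and the odd ones the sign $\epsilon_2$. The eight choices of $(\star,\epsilon_1,\epsilon_2)$ give the symmetric, skew-symmetric, Hermitian, skew-Hermitian, $\star$-even and $\star$-odd polynomials. We refer to \cite{TM,MMMM} for the role of such structures in vibration analysis and control.

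The description of a matrix polynomial by standard pairs and triples is due to Gohberg, Lancaster and Rodman \cite{GLR}, who also treated Hermitian coefficients. Chu and Xu \cite{CX} expressed the coefficients of a real symmetric quadratic polynomial through a real standard pair and a symmetric parameter matrix. Jia and Wei \cite{JW} found the analogue for gyroscopic systems, and Zhao treated real symmetric polynomials of any degree (see \cite[Remark 2.3]{ZYL}). A version for palindromic quadratics is given in \cite{ZWM}. Al-Ammari and Tisseur \cite{AT} showed that the Hermitian, symmetric, $\star$-even and $\star$-odd structures, among others, are characterized by the existence of a structured standard triple. Recently, Zhao, Yuan and Liu \cite[Theorem 2.2]{ZYL} gave one decomposition for all the structures \eqref{eq:structure} with $A_k$ nonsingular. That theorem is the subject of this paper.

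The closest earlier works, \cite{ZYL} and \cite{GLR,AT}, offer two routes to it. In \cite{ZYL}, the parameter matrix $\Gamma$ is defined through a structured linearization, and its relation to $J$ is obtained by rearranging double sums. For the converse, the symmetry of the coefficients is checked one coefficient at a time, and a further computation recovers the standard pair. In the theory of standard triples, one completes $(X,J)$ to a triple $(X,J,Y)$ and shows that $(\epsilon_2Y^{\star},\epsilon J^{\star},X^{\star})$ is again a standard triple of $P(\lambda)$. The similarity theorem for triples then produces $\Gamma$, the uniqueness of the similarity gives its symmetry, and the resolvent form $P(\lambda)^{-1}=X(\lambda I-J)^{-1}Y$ gives the converse. On both routes, the recursion for the coefficients is derived in addition to these steps.

We show that the recursion can replace these steps. Written as one identity between block matrices, it reduces the theorem to the fact that $C^{\star}=\epsilon_1C$ holds for a nonsingular matrix $C$ exactly when it holds for $C^{-1}$. This paper contributes the following.

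(i) A proof of both directions of \cite[Theorem 2.2]{ZYL} from a single matrix product. It uses no linearization, resolvent, adjoint triple or similarity theorem, and it does not distinguish even from odd $k$. It also shows that $\Gamma$ is unique, and that two of the three nonsingularity assumptions in the converse can be dropped.

(ii) Short derivations, from the same identity, of the equivalent expressions of the coefficients and of the decomposition for singular $A_k$ and nonsingular $A_0$.

The ingredients are classical. The matrix $Y$, the moments $XJ^rY$ and the inverse relation between the block Hankel matrices of order $k$ formed from the moments and from $A_1,\ldots,A_k$ come from \cite{GLR}; a signed form of this relation occurs in \cite[(2.11), (2.12)]{ZYL}. Our identity is the same relation at order $k+1$, and can be viewed as a finite part of the expansion of the resolvent form at infinity. Lancaster and Prells \cite{LP} used moments to recover coefficients, and the use of Hankel matrices to obtain symmetric realizations goes back to Youla and Tissi \cite{YT}. What we add is the observation that at order $k+1$ the two matrices contain all of $A_0,\ldots,A_k$ and, up to congruence, both $\Gamma$ and $J\Gamma$, so that nothing else is needed.

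As for notation, $I_m$ is the identity matrix of order $m$, and $[B_{ij}]_{i,j=0}^{m}$ is the block matrix with blocks $B_{ij}\in\mathbb{K}^{n\times n}$. Block rows and columns are numbered from $0$.

\section{The spectral decomposition}

We first treat a nonsingular leading coefficient and then pass to a singular one. The only thing taken from the theory of matrix polynomials is the following definition.

\begin{definition}[\cite{GLR}]\label{def:pair}
Let $P(\lambda)$ be as in \eqref{eq:P}, with $A_k$ nonsingular. We call $(X,J)\in\mathbb{K}^{n\times kn}\times\mathbb{K}^{kn\times kn}$ a \emph{standard pair} of $P(\lambda)$ if
\[
X_L:=\begin{bmatrix}X\\ XJ\\ \vdots\\ XJ^{k-1}\end{bmatrix}
\]
is nonsingular and
\begin{equation}\label{eq:pair}
\sum_{m=0}^kA_mXJ^m=0.
\end{equation}
\end{definition}

\subsection{Matrix polynomial with nonsingular $A_k$}

Following \cite{ZYL}, write
\[
\mathcal{S}_{(J,\star,\epsilon_1,\epsilon_2)}:=\left\{S\in\mathbb{K}^{kn\times kn}\ :\ S^{\star}=\epsilon_2S,\ \ SJ^{\star}=\epsilon JS\right\}.
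\]
The next lemma assumes no structure on $P(\lambda)$, and for this reason it serves both directions of the theorem.

\begin{lemma}\label{lem:main}
Let $P(\lambda)$ be as in \eqref{eq:P}, and let $(X,J)$ satisfy \eqref{eq:pair}. Suppose that, for some $Y\in\mathbb{K}^{kn\times n}$, the moments $M_r:=XJ^rY$ $(r\geq 0)$ satisfy
\begin{equation}\label{eq:normal}
M_0=\cdots=M_{k-2}=0,\qquad A_kM_{k-1}=I_n.
\end{equation}
Then
\begin{equation}\label{eq:recursion}
A_j=-\sum_{i=j+1}^kA_iM_{k-j+i-1}A_k,\qquad j=0,1,\ldots,k-1,
\end{equation}
and $P(\lambda)$ is structured if and only if
\begin{equation}\label{eq:momsym}
M_r^{\star}=\epsilon_2\epsilon^rM_r,\qquad r=0,1,\ldots,2k-1.
\end{equation}
\end{lemma}

\begin{proof}
Put $M_{-1}:=0$ and $A_m:=0$ for $m>k$, and let
\[
\mathcal{C}:=\left[\epsilon^iA_{i+j}\right]_{i,j=0}^k,\qquad
\mathcal{M}:=\left[\epsilon^jM_{i+j-1}\right]_{i,j=0}^k.
\]
The $(i,j)$ block of $\mathcal{C}\mathcal{M}$ is
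\[
\epsilon^{i+j}\sum_{m=i}^kA_mM_{m+j-i-1}.
\]
By \eqref{eq:normal}, it is $0$ for $j<i$ and $I_n$ for $j=i$. For $j>i$ we may start the sum at $m=0$, because the added moments have subscripts between $0$ and $j-2\leq k-2$. The sum is then $\left(\sum_{m=0}^kA_mXJ^m\right)J^{j-i-1}Y=0$. Hence
\begin{equation}\label{eq:inverse}
\mathcal{C}\mathcal{M}=I_{(k+1)n}.
\end{equation}
For $j<k$, the $(j,k)$ block of \eqref{eq:inverse}, multiplied on the right by $A_k$, gives \eqref{eq:recursion}. Comparing blocks, we see that \eqref{eq:structure} means $\mathcal{C}^{\star}=\epsilon_1\mathcal{C}$ and that \eqref{eq:momsym} means $\mathcal{M}^{\star}=\epsilon_1\mathcal{M}$. These are equivalent, since $\mathcal{M}=\mathcal{C}^{-1}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(X,J)\in\mathbb{K}^{n\times kn}\times\mathbb{K}^{kn\times kn}$.

{\rm (1)} Suppose that $(X,J)$ is a standard pair of a structured polynomial $P(\lambda)$ with $A_k$ nonsingular. Then there is a unique $\Gamma\in\mathcal{S}_{(J,\star,\epsilon_1,\epsilon_2)}$ such that $XJ^{k-1}\Gamma X^{\star}$ is nonsingular,
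\begin{equation}\label{eq:vanish}
XJ^r\Gamma X^{\star}=0,\qquad r=0,1,\ldots,k-2,
\end{equation}
and
\begin{equation}\label{eq:coeff}
\left\{\begin{array}{l}
A_k=(XJ^{k-1}\Gamma X^{\star})^{-1},\\[3pt]
A_j=-\sum_{i=j+1}^kA_iXJ^{k-j+i-1}\Gamma X^{\star}A_k,\quad j=0,1,\ldots,k-1.
\end{array}\right.
\end{equation}
This matrix $\Gamma$ is nonsingular.

{\rm (2)} Conversely, suppose that $\Gamma\in\mathcal{S}_{(J,\star,\epsilon_1,\epsilon_2)}$ satisfies \eqref{eq:vanish} and that $XJ^{k-1}\Gamma X^{\star}$ is nonsingular. Then $X_L$ and $\Gamma$ are nonsingular, the polynomial $P(\lambda)$ defined by \eqref{eq:coeff} is structured, and $(X,J)$ is a standard pair of it.
\end{theorem}

\begin{proof}
(Necessity) Conditions \eqref{eq:normal} prescribe $X_LY$, so they hold for exactly one $Y$. Lemma~\ref{lem:main} then gives \eqref{eq:recursion} and \eqref{eq:momsym}. Define $\Gamma$ by
\begin{equation}\label{eq:Gamma}
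\Gamma X_L^{\star}=\left[Y,\ \epsilon JY,\ \ldots,\ (\epsilon J)^{k-1}Y\right].
\end{equation}
The first block reads $\Gamma X^{\star}=Y$, which turns \eqref{eq:normal} and \eqref{eq:recursion} into \eqref{eq:vanish} and \eqref{eq:coeff}. Multiplying \eqref{eq:Gamma} on the left by $X_LJ^s$ gives
\begin{equation}\label{eq:Hankel}
X_L(J^s\Gamma)X_L^{\star}=\left[\epsilon^jM_{i+j+s}\right]_{i,j=0}^{k-1},\qquad s=0,1.
\end{equation}
For $s=0$ the right-hand side is block anti-triangular with anti-diagonal blocks $\pm M_{k-1}$, so $\Gamma$ is nonsingular. By \eqref{eq:momsym} we have $\epsilon^iM_{i+j+s}^{\star}=\epsilon_2\epsilon^s\cdot\epsilon^jM_{i+j+s}$, so applying $\star$ multiplies the right-hand side of \eqref{eq:Hankel} by $\epsilon_2\epsilon^s$. As $X_L$ is nonsingular, $(J^s\Gamma)^{\star}=\epsilon_2\epsilon^sJ^s\Gamma$. Thus $\Gamma^{\star}=\epsilon_2\Gamma$ and $\Gamma J^{\star}=\epsilon_2(J\Gamma)^{\star}=\epsilon J\Gamma$.

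(Sufficiency) Put $Y:=\Gamma X^{\star}$ and $M_r:=XJ^rY$. From $\Gamma(J^{\star})^r=(\epsilon J)^r\Gamma$ we get \eqref{eq:Gamma}, and also
\[
M_r^{\star}=\epsilon_2X\Gamma(J^{\star})^rX^{\star}=\epsilon_2\epsilon^rM_r.
\]
Hence \eqref{eq:Hankel} holds, and for $s=0$ its right-hand side is nonsingular as before. So $X_L$ and $\Gamma$ are nonsingular. Set
\[
A_k:=M_{k-1}^{-1},\qquad [A_0,\ldots,A_{k-1}]:=-A_kXJ^kX_L^{-1}.
\]
By construction, $(X,J)$ is a standard pair of the polynomial with these coefficients, and \eqref{eq:normal} holds. By Lemma~\ref{lem:main}, this polynomial is structured and satisfies \eqref{eq:coeff}. Since \eqref{eq:coeff} determines $A_k,A_{k-1},\ldots,A_0$ in turn, it is $P(\lambda)$.

(Uniqueness) As just seen, any $\Gamma$ as in (1) satisfies \eqref{eq:normal} and \eqref{eq:Gamma} with $Y=\Gamma X^{\star}$. These equations determine first $Y$ and then $\Gamma$.
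\end{proof}

\begin{remark}[Recovery of the theorem of Zhao, Yuan and Liu \cite{ZYL}]\label{rem:ZYL}
Parts (1) and (2) contain the two directions of \cite[Theorem 2.2]{ZYL}, for real as well as complex pairs. As in the proof given there, the converse refers to the polynomial defined by \eqref{eq:coeff}. In \cite{ZYL} the nonsingularity of $X_L$ and $\Gamma$ is listed as a hypothesis too. For $\Gamma\in\mathcal{S}_{(J,\star,\epsilon_1,\epsilon_2)}$ satisfying \eqref{eq:vanish}, equation \eqref{eq:Hankel} shows that this is equivalent to the nonsingularity of $XJ^{k-1}\Gamma X^{\star}$.

Our $\Gamma$ is also the same matrix as in \cite[(2.5)]{ZYL}. Indeed, let $\mathcal{A}:=[\epsilon^iA_{i+j+1}]_{i,j=0}^{k-1}$. The first $k$ blocks in the top block row of $\mathcal{M}$ vanish, so the leading $kn\times kn$ part of \eqref{eq:inverse} reads $\mathcal{A}X_L\Gamma X_L^{\star}=I_{kn}$. Therefore $\Gamma=(X_L^{\star}\mathcal{A}X_L)^{-1}$.
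\end{remark}

\begin{example}
For $k=2$ and $M_r=XJ^r\Gamma X^{\star}$, identity \eqref{eq:inverse} is
\[
\begin{bmatrix}
A_0&A_1&A_2\\
\epsilon A_1&\epsilon A_2&0\\
A_2&0&0
\end{bmatrix}^{-1}
=
\begin{bmatrix}
0&0&M_1\\
0&\epsilon M_1&M_2\\
M_1&\epsilon M_2&M_3
\end{bmatrix}.
\]
On the right, the lower left $2\times2$ block submatrix is $X_L\Gamma X_L^{\star}$, and the lower right one is $\epsilon X_LJ\Gamma X_L^{\star}$. For $\mathbb{K}=\mathbb{R}$, the signs $(\epsilon_1,\epsilon_2)=(1,1)$ and $(1,-1)$ give the decompositions of Chu and Xu \cite{CX} and of Jia and Wei \cite{JW}, respectively.
\end{example}

In \cite[Corollary 2.6]{ZYL}, the recursion is brought into a form in which $(X,J)$ enters only one term, by an induction based on a combinatorial lemma. This form can also be read off from \eqref{eq:inverse}. For $t\geq1$, let
\[
\mathcal{I}_{(t,j)}:=\left\{(\gamma_1,\ldots,\gamma_{t+1})\in\{1,\ldots,k-1\}^{t+1}\ :\ \gamma_1+\cdots+\gamma_{t+1}=tk+j\right\}.
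\]

\begin{corollary}\label{cor:equiv}
In Theorem~\ref{thm:main}, the second line of \eqref{eq:coeff} may be replaced by
\begin{equation}\label{eq:equiv}
A_j=-A_kXJ^{2k-j-1}\Gamma X^{\star}A_k
+\sum_{t=1}^{k-j-1}(-1)^{t-1}\sum_{\gamma\in\mathcal{I}_{(t,j)}}
A_{\gamma_1}A_k^{-1}A_{\gamma_2}\cdots A_k^{-1}A_{\gamma_{t+1}}
\end{equation}
for $j=0,1,\ldots,k-1$, where the sum is empty if $j=k-1$.
\end{corollary}

\begin{proof}
Let the $A_j$ be given by \eqref{eq:coeff}, and put $N:=\sum_{p=1}^kA_{k-p}z^p$ for an indeterminate $z$. By \eqref{eq:normal}, the top block row of \eqref{eq:inverse} says that $(A_k+N)\sum_{s=0}^kM_{k-1+s}z^s\equiv I_n$ modulo $z^{k+1}$. Expanding $(A_k+N)^{-1}$ as a formal geometric series, we obtain
\[
\sum_{s=0}^kA_kM_{k-1+s}A_k\,z^s\equiv A_k-N+\sum_{t\geq1}(-1)^{t-1}N(A_k^{-1}N)^t \pmod{z^{k+1}}.
\]
Compare the coefficients of $z^{k-j}$. The terms coming from $N(A_k^{-1}N)^t$ are indexed by the positive integers $p_1,\ldots,p_{t+1}$ with sum $k-j$. These exist only for $t\leq k-j-1$, and $\gamma_i=k-p_i$ maps them bijectively onto $\mathcal{I}_{(t,j)}$. This proves \eqref{eq:equiv}. Every $\gamma_i$ exceeds $j$, so \eqref{eq:equiv} also determines $A_{k-1},\ldots,A_0$ in turn, and the two recursions are equivalent.
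\end{proof}

\subsection{Matrix polynomial with singular $A_k$}

Now allow $A_k$ to be singular and assume that $A_0$ is nonsingular. As in \cite[Section 2.2]{ZYL}, we work with the reversal $Q(\mu):=\sum_{j=0}^k\mu^jA_{k-j}$, whose leading coefficient is $A_0$.

\begin{corollary}\label{cor:reversal}
Let $P(\lambda)$ be as in \eqref{eq:P} with $A_0$ nonsingular, and let $(X,J)\in\mathbb{K}^{n\times kn}\times\mathbb{K}^{kn\times kn}$. The following are equivalent.

{\rm (1)} $P(\lambda)$ is $(\star,\epsilon_1,\epsilon_2)$-structured and $(X,J)$ is a standard pair of $Q(\mu)$.

{\rm (2)} There is $\mathcal{T}\in\mathcal{S}_{(J,\star,\epsilon^k\epsilon_1,\epsilon^k\epsilon_2)}$ such that $XJ^r\mathcal{T}X^{\star}=0$ for $r=0,1,\ldots,k-2$, $XJ^{k-1}\mathcal{T}X^{\star}=A_0^{-1}$, and
\[
A_{k-j}=-\sum_{i=j+1}^kA_{k-i}XJ^{k-j+i-1}\mathcal{T}X^{\star}A_0,\qquad j=0,1,\ldots,k-1.
\]
When they hold, $\mathcal{T}$ is unique and nonsingular.
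\end{corollary}

\begin{proof}
Condition \eqref{eq:structure} can be written as $A_{k-j}^{\star}=(\epsilon^k\epsilon_1)\epsilon^jA_{k-j}$ for $j=0,1,\ldots,k$. It therefore holds exactly when $Q(\mu)$ is $(\star,\epsilon^k\epsilon_1,\epsilon^k\epsilon_2)$-structured. Apply Theorem~\ref{thm:main} to $Q(\mu)$.
\end{proof}

\begin{remark}[Recovery of {\cite[Theorems 2.9 and 2.10]{ZYL}}]
In Corollary~\ref{cor:reversal} we have $\mathcal{T}^{\star}=\epsilon_2\mathcal{T}$ for even $k$ and $\mathcal{T}^{\star}=\epsilon_1\mathcal{T}$ for odd $k$. These are the two cases stated in \cite{ZYL}, where the factor $A_i$ in the recursion should be read as $A_{k-i}$.
\end{remark}

\section{Conclusions}

For a nonsingular leading coefficient, the spectral decomposition of a $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomial follows from the single identity $\mathcal{C}\mathcal{M}=I$. Its last block column is the recursion for the coefficients. Passing symmetry from $\mathcal{C}$ to $\mathcal{M}$ gives the parameter matrix $\Gamma$, and passing it back gives the converse. Reversal extends the result to a singular leading coefficient when $A_0$ is nonsingular. We have not revisited the block forms of $\Gamma$ studied in \cite[Section 3]{ZYL}; by Remark~\ref{rem:ZYL}, they concern the same matrix as the one constructed here.

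\end{document}
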